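# On Information Asymmetry in Online Assistance Games: Square-Root Regret without Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated assistance game, a human who sees the state and an assistant who sees the human's action collect a common reward. The best known decentralized algorithms have $(1-1/e)$-approximate regret $\tilde O(T^{3/4})$. The rate $\tilde O(\sqrt T)$ was known only for agents who first agree on a code. We attain $\tilde O(\sqrt T)$ in polynomial time with no code and no shared randomness. The human never observes the assistant, and the assistant may be any learner with square-root tracking regret, for instance one independent bandit learner per observed action. Without the limit on computation, the same rate holds for exact regret, where it is optimal in $T$ up to logarithms. The main tool is a new forecaster for expert advice that can pay the price $\sqrt{ST}$ for its $S$ switches and still have regret $\tilde O(\sqrt T)$.

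## I. Introduction

*Information asymmetry in assistance.* An assistant usually does not know what its user wants and has to infer it from what the user does. Assistance games [3] model this as a common-reward game in which only the human sees the state. Her action earns reward and also serves as a signal. The meaning of each signal is not given in advance, so the agents have to learn it together.

*Multi-agent learning.* When two agents learn at once, each changes the other's environment. Tampubolon, Ceribasic and Boche [1] observed that information asymmetry can break this loop. In their scheme, the agent who sees the other's action keeps one Q-table per observed action. Given enough exploration, the limit of these tables does not depend on the other agent's policy. One can therefore analyze the better informed agent first and the other agent afterwards. We carry this idea over to regret minimization.

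*Problem formulation.* Ananthakrishnan, Bedaywi, Jordan, Russell and Haghtalab [2] introduced *assistance regret*, which compares the agents with the best pair of policies in hindsight. They gave two efficient methods for its $(1-1/e)$-approximate version, and showed that a better factor is intractable. The first method uses general regret minimizers and has regret $\tilde O(T^{3/4})$. The second has regret $\tilde O(\sqrt T)$, but requires initial synchronization: the agents hold a shared map from sequences of human actions to policies. This leaves the following question.

> *Can the agents reach square-root assistance regret when the assistant decodes nothing and simply learns from its rewards?*

The obstacle is that the human has to revise her use of the signals as the states drift, and the assistant has to relearn after each revision. Standard lazy forecasters make about $S=\sqrt T$ revisions. Tracking them costs about $\sqrt{ST}=T^{3/4}$.

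### Our Contributions

We answer the question affirmatively. Let $M$ and $K$ be the numbers of actions of the human and the assistant.

First, we construct a forecaster for $N$ experts whose regret and number of switches satisfy
$$\mathrm{Reg}+\mathbb E\sqrt{ST}=\tilde O(\sqrt{T\ln N})$$
on every sequence (Theorem 1). On sequences where $\mathbb E\sqrt S$ is large, its regret is negative enough to cover the cost.

Second, we build from it a human algorithm that works with every assistant having square-root tracking regret (Theorem 2). Such an assistant can be assembled from independent bandit learners, one per human action (Theorem 3).

Together these give regret $\tilde O(M\sqrt{KT})$ (Theorem 4). The bound holds in polynomial time for the factor $1-(1-1/M)^M>1-1/e$, and in time exponential in $M$ for the factor $1$. We also show that no higher power of $S$ can replace the square root in the first result.

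### Relation to Prior Works

**Assistance games and hierarchical learning:** The closest work is [2]. The submodular view of the problem and the division of labour, in which the assistant tracks a stable human plan, are theirs. Our relaxation and rounding follow the approach of [11]. Kao, Wei and Subramanian [4] obtain square-root regret for a leader and a follower who sees her action, but their environment is stochastic and has no private state. In multiplayer bandits, Gan [5] removes shared randomness by transmitting a short index through the players' actions. Our assistant does not have to interpret any message.

**Learning with few switches:** Regret $O(\sqrt T)$ is attainable with $O(\sqrt T)$ expected switches [6], [7], and a smaller budget $S$ forces regret of order $T/S$ [8]. Our forecaster has no fixed budget. It combines the potential method [9] with a randomized telescoping sum of the kind used for unbiased simulation [10]. To our knowledge, its potential and the resulting inequality are new.

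**Tracking with bandit feedback:** Regret $\tilde O(\sqrt{KT(S+1)})$ is classical when $S$ is known [12], [13]. We need it for all $S$ at once, which is impossible against an adaptive adversary [14]. For an oblivious adversary, we recall this guarantee from a preprint of Zhang [15]. We also take from there the plan of using a main learner, dyadic subroutines with random learning rates, and rate doubling. We claim no novelty for Theorem 3, but we prove it in full.

### Structure of Our Work

- Section II defines the game and the class of assistants.
- Section III gives the algorithms and their regret bounds.
- Section IV gives two lower bounds.
- Section V discusses what remains open.
- The Appendix proves Theorems 1 and 3.

### Basic Notions and Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $e_a$ is a standard basis vector. For a nonnegative vector $w$, the sum of its entries is $|w|$ and their sum over a set $A$ is $w(A)$. Inequalities between vectors are entrywise. We assume $K,T\ge2$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

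## II. Model Description

### A. Single-Agent Prediction with Expert Advice

Gain vectors $g_1,\dots,g_T\in[0,1]^N$ are fixed in advance. In round $t$, a *forecaster* selects $I_t\in[N]$ using $g_1,\dots,g_{t-1}$ and private randomness. With $z_t$ the law of $I_t$, put
$$\mathrm{Reg}=\max_i\sum_{t=1}^T\big(g_t(i)-\langle z_t,g_t\rangle\big),\qquad S=\#\{t<T:I_{t+1}\ne I_t\}.$$
The number $\mathrm{Reg}$ is deterministic and may be negative.

### B. Information Asymmetrical Assistance Game

The game consists of a state space $\Theta$ and a reward function $r:\Theta\times[M]\times[K]\to[0,1]$, which the human knows. An arbitrary sequence of states $\theta_1,\dots,\theta_T$ is fixed in advance. Round $t$ proceeds as follows.

- The human sees $\theta_t$ and takes an action $m_t\in[M]$, which we call a *signal*.
- The assistant sees $m_t$ and takes an action $a_t\in[K]$.
- Both earn $r(\theta_t,m_t,a_t)$. This number is the assistant's only further observation.

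The assistant need not know $r$ or $\Theta$. For an assistant policy $\pi:[M]\to[K]$, let
$$f_t(\pi)=\max_m r(\theta_t,m,\pi(m)).$$
The best pair of policies $h:\Theta\to[M]$ and $\pi$ earns
$$\mathrm{OPT}=\max_{h,\pi}\sum_t r\big(\theta_t,h(\theta_t),\pi(h(\theta_t))\big)=\max_\pi\sum_tf_t(\pi).$$
The *$\alpha$-approximate assistance regret* is
$$\mathcal R_\alpha=\alpha\,\mathrm{OPT}-\mathbb E\sum_tr(\theta_t,m_t,a_t).$$
We use $\alpha=1$ and $\alpha_M=1-(1-1/M)^M$. Note that $\mathcal R_{1-1/e}\le\mathcal R_{\alpha_M}$.

### C. Learning Model

The two agents randomize independently. We ask only the following of the assistant.

**Definition 1.** An assistant is *$\Gamma$-tracking* if, for all fixed sequences of states $\theta_t$, signals $m_t$ and policies $\pi_t$,
$$\mathbb E\sum_t\big[r(\theta_t,m_t,\pi_t(m_t))-r(\theta_t,m_t,a_t)\big]\le\Gamma\sqrt{M+\textstyle\sum_mS_m},$$
where $S_m=\#\{t<T:\pi_{t+1}(m)\neq\pi_t(m)\}$.

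This is a single-agent regret guarantee. It does not refer to the human's algorithm, and it assigns no meaning to any sequence of signals.

## III. Human–Assistant Learning: Regret Result

### A. A Forecaster That Pays for Its Switches

The forecaster keeps exponential weights $w_t$ together with stale copies $v_{0,t},\dots,v_{L,t}$, called *anchors*. An entry of the $k$-th anchor is refreshed when its relative error reaches order $2^{-k}$.

**Algorithm 1: Anchored exponential weights.**

*Parameters.* Take $\eta\in(0,1/2]$, $L=\lceil\log_2(1/\eta)\rceil$ and $\delta_k=2^{-k}/40$. Put $\rho_k=(k+1)2^{-k}/6$ for $1\le k\le L$, and $\rho_0=1-\sum_{k=1}^L\rho_k\ge1/2$.

*Initialization.* Set $w_1=v_{0,1}=\dots=v_{L,1}=(1,\dots,1)\in\mathbb R^N$. Draw independent standard exponential variables $E_0,\dots,E_L$ and $E'_1,\dots,E'_N$ once.

*Round $t$.*

1. Put $W_{0,t}=\rho_0v_{0,t}$ and
$$W_{k,t}=\rho_kv_{0,t}+(k+1)(v_{k,t}-v_{k-1,t}),\qquad1\le k\le L.$$
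Let $Z_t=\sum_kW_{k,t}$ and $z_t=Z_t/|Z_t|$.
2. Select the level $\kappa=\arg\min_kE_k/|W_{k,t}|$, and then the expert $I_t=\arg\min_iE'_i/W_{\kappa,t}(i)$.
3. Observe $g_t$ and set $w_{t+1}(i)=w_t(i)\exp\big(\eta(g_t(i)-\langle z_t,g_t\rangle)\big)$.
4. Let $A_{k,t}=\{i:|\ln(w_{t+1}(i)/v_{k,t}(i))|\ge\delta_k\}$ for $k<L$, and $A_{L,t}=[N]$. Set $v_{k,t+1}=w_{t+1}$ on $A_{k,t}$ and $v_{k,t+1}=v_{k,t}$ elsewhere.

**Theorem 1.** *The vectors $W_{k,t}$ are positive, and $I_t$ has law $z_t$. There is an absolute constant $C$ such that, for every gain sequence,*
$$\eta\,\mathrm{Reg}+\frac{(\mathbb E\sqrt S)^2}{CL^3}\le\ln N+3L\eta^2T.\tag{1}$$
*Moreover, for every $\Gamma\ge0$,*
$$\mathrm{Reg}+\Gamma\,\mathbb E\sqrt S\le\frac{\ln N}\eta+C\eta L^3(T+\Gamma^2).\tag{2}$$

The proof is in Appendix A.

**Remark 1.** Each refresh of an anchor lowers a potential, and the total decrease $Q$ is subtracted from $\eta\,\mathrm{Reg}$. Up to logarithms, level $k$ is ever used with probability $2^{-k}$, and it then causes at most about $4^kQ$ switches. Every level thus contributes about $\sqrt Q$ to $\mathbb E\sqrt S$. The expectation must stay outside the square root, since $\mathbb ES$ can be far larger than $Q$.

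### B. Human Learning

The human keeps a *plan* $\pi_t$, which is the policy she would like the assistant to follow. She acts as if it were being followed.

**Algorithm 2: Human learning.**

*Efficient version.* Run $M$ copies of Algorithm 1 with $N=K$ and independent randomness. In round $t$:

1. Let $\pi_t(m)$ be the selection of copy $m$, and $z_{t,m}$ its law.
2. Observe $\theta_t$ and play $m_t\in\arg\max_mr(\theta_t,m,\pi_t(m))$.
3. Compute $c_t=\min\{x\in[0,1]:F_t(x)\le1\}$, where
$$F_t(x)=\sum_{m,a}z_{t,m}(a)\mathbf 1\{r(\theta_t,m,a)>x\}.$$
4. Give copy $m$ the gains $g_{t,m}(a)=(r(\theta_t,m,a)-c_t)_+$.

*Exact version.* Run one copy whose experts are the $K^M$ policies, with gains $f_t$. Let $\pi_t$ be its selection and play as in step 2.

**Theorem 2.** *With any $\Gamma$-tracking assistant, the efficient version satisfies*
$$\mathcal R_{\alpha_M}\le M\Big(\frac{\ln K}\eta+4C\eta L^3(T+\Gamma^2)\Big)+\Gamma\sqrt M.\tag{3}$$
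*The exact version satisfies the same bound for $\mathcal R_1$.*

*Proof.* The human uses neither the assistant's actions nor the realized rewards. Conditionally on her randomness, the sequence $(\theta_t,m_t,\pi_t)_t$ is therefore fixed, and Definition 1 applies. Since $r(\theta_t,m_t,\pi_t(m_t))=f_t(\pi_t)$,
$$\mathbb E\sum_tr(\theta_t,m_t,a_t)\ge\mathbb E\sum_tf_t(\pi_t)-\Gamma\sqrt M-\Gamma\,\mathbb E\sqrt{\textstyle\sum_mS_m}.\tag{4}$$
In the exact version $\sum_mS_m\le MS$. The claim follows from (2), with $N=K^M$ and with $\Gamma\sqrt M$ in place of $\Gamma$.

Now consider the efficient version. By induction, all $z_{t,m}$ and $g_{t,m}$ are deterministic. Hence Theorem 1 applies to each copy, and $\pi_t(1),\dots,\pi_t(M)$ are independent. The probabilities $p_m=\mathbb P(r(\theta_t,m,\pi_t(m))>x)$ sum to $F_t(x)$, so
$$\mathbb P(f_t(\pi_t)>x)=1-\prod_m(1-p_m)\ge1-\Big(1-\frac{F_t(x)}M\Big)^M\ge\alpha_M\min\{1,F_t(x)\}.$$
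The last step holds because $1-(1-y/M)^M$ is concave and increasing on $[0,M]$. Integrating over $x\in[0,1]$ gives
$$\mathbb Ef_t(\pi_t)\ge\alpha_M\Big(c_t+\sum_m\langle z_{t,m},g_{t,m}\rangle\Big).$$
Every policy satisfies $f_t(\pi)\le c_t+\sum_mg_{t,m}(\pi(m))$. If $\mathrm{Reg}_m$ denotes the regret of copy $m$, it follows that
$$\mathbb E\sum_tf_t(\pi_t)\ge\alpha_M\Big(\mathrm{OPT}-\sum_m\mathrm{Reg}_m\Big).$$
With (4), this yields
$$\mathcal R_{\alpha_M}\le\Gamma\sqrt M+\alpha_M\sum_m\Big(\mathrm{Reg}_m+\frac\Gamma{\alpha_M}\mathbb E\sqrt{S_m}\Big).$$
Apply (2) to each summand and use $1/2\le\alpha_M\le1$. ∎

**Remark 2.** The human does not need to know $\Gamma$. With $\eta=1/(2\sqrt T)$, the bound (3) is $\tilde O(M\sqrt T+M\Gamma^2/\sqrt T)$ for all assistants at once.

### C. Assistant Learning

Like the observing agent in [1], our assistant keeps a separate learner for each signal. A learner is active only when its signal occurs. It sees only its own actions and rewards, and it counts only its own rounds. It restarts in stages of lengths $n=2,4,8,\dots$.

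Consider a stage of length $n=2^d$ and number its rounds $1,\dots,n$. Let $\ell_t(a)\in[0,1]$ be one minus the reward of action $a$. The *dyadic intervals* are the sets $\{i2^k+1,\dots,(i+1)2^k\}\subseteq[n]$.

**Algorithm 3: One stage of the learner for one signal.**

*Parameters.* $\Lambda=d+2$, $\lambda=4\log_2(Kn)$, $H=\lambda^2\sqrt{Kn}$ and $\eta_j=2^j/\sqrt{Kn}$.

*Start of epoch $j=0,1,\dots$.* Set the *score* to zero and the *main distribution* $p$ to uniform on $[K]$. Give each dyadic interval $I$ a fresh *probe*, which consists of:

- weights $\omega_I(0)=1-1/n$ and $\omega_I(b)=1/(Kn)$ for $b\in[K]$;
- a rate $\beta_I=2^{u_I}\eta_j$. The $u_I$ are independent, with $\mathbb P(u_I=u)=2^{-u-1}$ for $u\in[d]$, and $u_I=0$ otherwise.

*Round $t$.* Draw a *lane* uniformly from the $\Lambda$ symbols $\ast,0,\dots,d$.

1. In lane $\ast$, play $a_t\sim p_t$ and form $\tilde\ell_t=\ell_t(a_t)e_{a_t}/(p_t(a_t)+\eta_j)$. Set
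$$p_{t+1}(a)=\Big(1-\frac1n\Big)\frac{p_t(a)e^{-\eta_j\tilde\ell_t(a)}}{\sum_bp_t(b)e^{-\eta_j\tilde\ell_t(b)}}+\frac1{Kn}.$$
2. In lane $k$, keep $p_{t+1}=p_t$, and let $I\ni t$ be the dyadic interval of length $2^k$.
   - Put $\xi_0=p_t$ and $\xi_b=(p_t+e_b)/2$ for $b\in[K]$. Play $a_t\sim q_t=\sum_{b=0}^K\omega_I(b)\xi_b$.
   - Form $\hat\ell_t=\ell_t(a_t)e_{a_t}/q_t(a_t)$. Multiply each $\omega_I(b)$ by $\exp(-\beta_I\langle\xi_b,\hat\ell_t\rangle)$ and normalize.
   - Add $\langle p_t-q_t,\hat\ell_t\rangle$ to the score.
3. End the epoch if the score is at least $4\cdot2^jH$.

**Theorem 3.** *This assistant is $\Gamma$-tracking with $\Gamma=O(\sqrt{KT}\log^{9/2}(KT))$.*

The proof is in Appendix B.

**Remark 3.** The proof needs losses that do not react to the assistant, and by [14] this cannot be avoided in general. Here the one-way dependence taken from [1] is essential: because the human learns on her own, she is an oblivious adversary for the assistant.

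### D. Joint Human–Assistant Learning

**Theorem 4.** *Let the human use Algorithm 2, with a suitable $\eta$ depending only on $K$ and $T$, and let the assistant use Algorithm 3. For every game and every state sequence, the efficient version satisfies*
$$\mathcal R_{1-1/e}\le\mathcal R_{\alpha_M}=O\big(M\sqrt{KT}\log^{13/2}(KT)\big).$$
*It uses $\tilde O(MK)$ arithmetic operations and evaluations of $r$ per round. The exact version satisfies the same regret bound for $\mathcal R_1$.*

*Proof.* Take $\Gamma$ from Theorem 3. Every assistant is $T$-tracking, so we may assume $\sqrt T\le\Gamma\le T$. Set $\eta=1/(\Gamma\log_2(KT))$. Then $L=O(\log(KT))$, and (3) is $O(M\Gamma\log^2(KT))$.

In each round, the human updates $O(MKL)$ numbers and sorts $MK$ rewards to find $c_t$. The assistant creates each probe on first use and updates $O(K)$ numbers. ∎

## IV. Optimality Analysis

We use the fact that a sum $X$ of $n$ independent uniform signs satisfies
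$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{n/3}.$$
The standard lower bound for expert advice shows that synchronization cannot improve the exponent of $T$ in the exact regret.

**Proposition 5.** *For every $M$ and $K$, there is a game in which every pair of algorithms, even with a shared code and shared randomness, has $\mathcal R_1\ge\sqrt{T/12}$ on some state sequence.*

*Proof.* Let $r(\theta,m,a)=\mathbf 1\{m=1,\ a=\theta\}$, and draw the states independently and uniformly from $\{1,2\}$. The action that the assistant would take on signal $1$ in round $t$ is independent of $\theta_t$. The expected total reward is thus at most $T/2$, while $\mathbb E\,\mathrm{OPT}\ge T/2+\frac12\sqrt{T/3}$. ∎

The next bound limits the price of switching that any forecaster can afford.

**Proposition 6.** *Let $c\in[T]$ and $n=\lfloor T/c\rfloor$. Let $\varphi$ be nondecreasing, with $\varphi(s)\ge cs$ for $0\le s\le n$. Every forecaster for two experts has $\mathrm{Reg}+\mathbb E\varphi(S)\ge\sqrt{cT/24}$ on some gain sequence.*

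*Proof.* Use $n$ blocks of length $c$, followed by zero gains. In each block, an independent uniformly chosen expert gains $1$ per round and the other gains $0$.

The forecaster's first selection in a block is correct with probability $1/2$. It switches inside at most $\min\{S,n\}$ blocks. Its expected gain is therefore at most
$$cn/2+c\,\mathbb E\min\{S,n\}\le cn/2+\mathbb E\varphi(S).$$
The best expert gains at least $cn/2+c\sqrt{n/12}$ in expectation, and $n\ge T/(2c)$. ∎

**Remark 4.** For $\varphi(S)=\sqrt T\,S^\beta$ with $1/2<\beta\le1$, the choice $c=\lfloor T^{1-1/(2\beta)}\rfloor$ gives $\Omega(T^{1-1/(4\beta)})$. Hence the square root in (2) is the largest possible power.

A tracking algorithm with a fixed learning rate has a guarantee of the form $cS+T/c$, up to factors depending on $K$ and logarithms. Charging a forecaster that amount gives at least $\sqrt{cT/24}+T/c=\Omega(T^{2/3})$. So retuning such a combination of bounds cannot yield Theorem 4.

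## V. Conclusion and Future Work

Square-root assistance regret requires no synchronization. It suffices that the informed agent learns on her own and accounts for the assistant's cost of relearning, while the assistant tracks the best response to each signal.

Our bounds hold in expectation and for state sequences fixed in advance. The forecaster switches often on rare runs, so a high-probability bound would need a further idea. We do not claim that the dependence on $M$, $K$ or the logarithms is optimal, and Proposition 5 concerns exact regret only.

## VI. Appendix

### A. Missing Proof in Section III-A

**Positivity and the law of $I_t$.** Step 4 maintains
$$|\ln(w_t(i)/v_{k,t}(i))|<\delta_k\quad(0\le k\le L),\qquad v_{L,t}=w_t.\tag{5}$$
Thus the logarithms of $v_{k,t}$ and $v_{k-1,t}$ differ by at most $3\delta_k$, and both vectors are at most $e^{2\delta_0}v_{0,t}$. Each entry of $v_{k,t}-v_{k-1,t}$ therefore has absolute value at most
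$$3\delta_ke^{2\delta_0}v_{0,t}(i)\le2^{-k}v_{0,t}(i)/12.$$
It follows that
$$\tfrac12\rho_kv_{0,t}\le W_{k,t}\le\tfrac32\rho_kv_{0,t}\qquad(0\le k\le L).\tag{6}$$
By Lemma 10 in Appendix C, step 2 selects the pair $(k,i)$ with probability $W_{k,t}(i)/|Z_t|$. Hence $I_t$ has law $z_t$. Collecting the coefficients of the anchors also gives
$$Z_t=(L+1)w_t-\sum_{k<L}v_{k,t}.\tag{7}$$

We measure the refreshes by
$$\mu_{k,t}=\frac{w_{t+1}(A_{k,t})}{|w_{t+1}|},\qquad n_k=\sum_{t=1}^T\mu_{k,t},\qquad Q=\sum_{k=0}^L\delta_k^2n_k.$$

**Lemma 7.** $\eta\,\mathrm{Reg}+Q/4\le\ln N+(L+2)\eta^2T$.

*Proof.* For $v,w>0$, let
$$D(v,w)=w-v-v\ln(w/v)=w\int_0^{\ln(w/v)}ye^{-y}\,dy\ge0.$$
The integral shows that $D(v,w)\le\delta_k^2w$ if $|\ln(w/v)|<\delta_k$, and that $D(v,w)\ge\delta_k^2w/3$ otherwise. Define
$$\Psi_t=\sum_i\Big(w_t(i)+\sum_{k<L}D(v_{k,t}(i),w_t(i))\Big).$$
Then $\Psi_1=N$. By (5) and $\sum_k\delta_k^2\le1/1200$, we have $|w_t|\le\Psi_t\le1.001|w_t|$.

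Let $\Psi'_t$ be the same expression with the new weights $w_{t+1}$ and the old anchors. Put $h(i)=\eta(g_t(i)-\langle z_t,g_t\rangle)$, so that $|h(i)|\le\eta$ and $\langle Z_t,h\rangle=0$. By (7),
$$\Psi'_t-\Psi_t=\langle Z_t,h\rangle+(L+1)\sum_iw_t(i)\big(e^{h(i)}-1-h(i)\big)\le(L+1)\eta^2\Psi_t.$$

A refresh sets the corresponding term $D$ to zero. With $\sigma_t=\sum_{k<L}\delta_k^2\mu_{k,t}\le1$, this gives
$$\Psi'_t\ge\Psi_{t+1}+\tfrac13\sigma_t|w_{t+1}|\ge(1+0.33\sigma_t)\Psi_{t+1}\ge e^{\sigma_t/4}\Psi_{t+1}.$$
Taking logarithms and summing over $t$,
$$\ln\Psi_{T+1}\le\ln N+(L+1)\eta^2T-\tfrac14\sum_{k<L}\delta_k^2n_k.$$
Finally, $\Psi_{T+1}\ge\max_iw_{T+1}(i)=e^{\eta\mathrm{Reg}}$ and $\delta_L^2n_L\le\eta^2T$. ∎

**Lemma 8.** $\mathbb E\sqrt S\le2880(L+1)^{3/2}\sqrt Q$.

*Proof.* Since $\eta+\delta_0<\ln2$, both $v_{0,t}$ and $v_{0,t+1}$ are within a factor $2$ of $w_{t+1}$. By (6),
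$$\tfrac14\rho_kw_{t+1}\le W_{k,t'}\le3\rho_kw_{t+1}\qquad\text{for }t'\in\{t,t+1\}.\tag{8}$$
Pass from round $t$ to round $t+1$ by replacing $W_{k,t}$ with $W_{k,t+1}$ for $k=0,\dots,L$ in turn. After each replacement, recompute the selected pair of level and expert with the same exponential variables. Let $S^{(k)}$ count the rounds in which the $k$-th replacement changes this pair. Then $S\le\sum_kS^{(k)}$.

The $k$-th replacement can change the pair only if level $k$ is selected just before or just after it. For $k\ge1$, this forces $E_k\le24\rho_kE_0$, by (8) and $\rho_0\ge1/2$. That event does not depend on $t$. Hence
$$\mathbb P(S^{(k)}>0)\le24\rho_k,\tag{9}$$
which is also trivially true for $k=0$.

Next let $\Delta=\|W_{k,t+1}-W_{k,t}\|_1$. Only entries in $A_{0,t}\cup A_{k-1,t}\cup A_{k,t}$ change, where terms with index $-1$ are omitted. By (8),
$$\Delta\le3\rho_k|w_{t+1}|(\mu_{0,t}+\mu_{k-1,t}+\mu_{k,t}).$$
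Let $\zeta\ge|w_{t+1}|/4$ be the total weight of all levels after the replacement. By Lemma 10, the selected level changes with probability at most $\Delta/\zeta$.

If the level stays the same and the pair changes, then level $k$ is selected and its expert changes. The two families of exponential variables are independent, so this has probability at most
$$\frac{|W_{k,t+1}|}\zeta\cdot\frac\Delta{|W_{k,t+1}|}=\frac\Delta\zeta.$$
Summing over $t$ gives $\mathbb ES^{(k)}\le24\rho_k(n_0+n_{k-1}+n_k)$. By (9) and Cauchy–Schwarz,
$$\mathbb E\sqrt{S^{(k)}}\le\sqrt{\mathbb P(S^{(k)}>0)\,\mathbb ES^{(k)}}\le24\rho_k\big(\sqrt{n_0}+\sqrt{n_{k-1}}+\sqrt{n_k}\big).$$
The $\rho_k$ sum to one, and both $\rho_k$ and $\rho_{k+1}$ are at most $(k+1)2^{-k}$. Therefore
$$\mathbb E\sqrt S\le72\sum_{k=0}^L(k+1)2^{-k}\sqrt{n_k}=2880\sum_{k=0}^L(k+1)\delta_k\sqrt{n_k}.$$
Another application of Cauchy–Schwarz finishes the proof. ∎

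*Proof of Theorem 1.* Lemmas 7 and 8 give (1) with $C=32\cdot2880^2$. For (2), divide (1) by $\eta$ and apply
$$\Gamma y\le\frac{y^2}{\eta CL^3}+\frac{\eta CL^3\Gamma^2}4$$
to $y=\mathbb E\sqrt S$. ∎

### B. Missing Proof in Section III-C

**Lemma 9.** *Fix losses $\ell_1,\dots,\ell_n$ and actions $b_1,\dots,b_n$ with at most $S$ changes. One stage of Algorithm 3 satisfies*
$$\mathbb E\sum_t\big(\ell_t(a_t)-\ell_t(b_t)\big)=O\big(\lambda^{9/2}\sqrt{Kn(S+1)}\big).$$

*Proof.* Partition $[n]$ into $s\le\min\{n,2d(S+1)\}$ dyadic intervals on which $b_t$ is constant, and call them *pieces*. A piece $I$ has length $2^{k_I}$ and action $b_I$. Let $j^*$ be the least integer with $4^{j^*}\ge s$. Then $j^*\le d$ and $2^{j^*}\le2\sqrt s$. We also have
$$\lambda\ge\max\{8,\ 2\Lambda,\ \ln(Kn)+2,\ \ln(\Lambda Kn^2)\}.$$

Let $\mathcal E_j$ be the set of rounds in epoch $j$, let $Y_j$ be its final score, and put
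$$X_j=\sum_{t\in\mathcal E_j}\langle p_t-e_{b_t},\ell_t\rangle.$$
Both $X_j$ and $Y_j$ are zero if the epoch never starts. Since $\hat\ell_t$ is unbiased, the regret equals $\sum_j\mathbb E(X_j-Y_j)$. Since $q_t\ge p_t/2$, the score grows by at most $1$ per round, and so $Y_j\le4\cdot2^jH+1$.

In Steps 1–4, we condition on the history up to the start $t_0$ of epoch $j$. For the analysis, we let the procedure of this epoch continue to round $n$, ignoring its stopping rule. Let $\mathcal G$ be generated by the lanes and the lane-$\ast$ actions of this continued run. Every $p_t$ is $\mathcal G$-measurable. Moreover, $\mathcal G$ is independent of the $u_I$ and of the random numbers used to sample the probes' actions.

*Step 1: the main distribution.* Write $\sum^*$ for a sum over rounds in lane $\ast$. In these rounds,
$$\langle p_t,\tilde\ell_t\rangle=\ell_t(a_t)-\eta_j|\tilde\ell_t|,\qquad\langle p_t,\tilde\ell_t^2\rangle\le|\tilde\ell_t|,$$
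and the conditional mean of $\tilde\ell_t$ is at most $\ell_t$. Sum Lemma 11 over an interval $J\subseteq[t_0,n]$, using $p_t(b)\ge1/(Kn)$ and $\ln(1-1/n)\ge-2/n$. For every $b$, this gives
$${\sum_{t\in J}}^{*}\big(\ell_t(a_t)-\tilde\ell_t(b)\big)\le\frac\lambda{\eta_j}+\frac{3\eta_j}2{\sum_{t\in J}}^{*}|\tilde\ell_t|.\tag{10}$$

For $0\le k\le d$, define the $\mathcal G$-measurable quantities
$$R_k(J,b)=\sum_{t\in J,\ \text{lane }k}\langle p_t-e_b,\ell_t\rangle,\qquad V=\max_{k,J,b}R_k(J,b).$$
The empty interval is allowed, so $V\ge0$. We split $R_k(J,b)$ into three terms.

- The first is the left side of (10). Its maximum has expectation at most $\lambda/\eta_j+\frac32\eta_jKn$.
- The second is $\sum^*_{t\in J}(\tilde\ell_t(b)-\ell_t(b))$. As in [13], the inequality $y/(1+y)\le\ln(1+y)$ gives
$$e^{\eta_j\tilde\ell_t(b)}\le1+\eta_j\ell_t(b)\mathbf 1\{a_t=b\}/p_t(b).$$
The exponential of $\eta_j$ times this term thus has mean at most $1$. Its maximum over at most $Kn^2$ pairs $(J,b)$ has mean at most $\lambda/\eta_j$.
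- The third is $R_k(J,b)-\sum^*_{t\in J}(\ell_t(a_t)-\ell_t(b))$. All lanes are equally likely, so this is a sum of martingale differences in $[-1,1]$. By Hoeffding's lemma, its maximum over at most $\Lambda Kn^2$ triples has mean at most $\sqrt{2n\lambda}$.

Adding the three bounds gives
$$\mathbb EV\le3\cdot2^jH/\lambda.\tag{11}$$

*Step 2: the probes.* Let $\sum^I$ run over the rounds of $\mathcal E_j$ played by probe $I$, and let $Y_I$ be their contribution to the score. Put
$$U_I=\frac2{n\eta_0}+\frac{\beta_I}2{\sum}^I\sum_{b=0}^K\omega_I(b)\langle\xi_b,\hat\ell_t\rangle^2,\qquad U_j=\sum_IU_I,$$
where $\omega_I$ and $\xi_b$ take their values in round $t$. Summing Lemma 11 for expert $0$ and for expert $b\in[K]$ gives, on every run,
$$Y_I+U_I\ge0,\qquad Y_I+U_I\ge\frac12{\sum}^I\langle p_t-e_b,\hat\ell_t\rangle-\frac\lambda{\beta_I}.\tag{12}$$
By Jensen's inequality, the inner sum in $U_I$ is at most $\langle q_t,\hat\ell_t^2\rangle$, whose conditional mean is at most $K$. There are fewer than $2n$ probes, and $\mathbb E2^{u_I}\le\Lambda/2$. Extending the nonnegative sums to round $n$, we obtain
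$$\mathbb EU_j\le4\sqrt{Kn}+\tfrac14\Lambda\eta_jKn\le2^jH/\lambda.\tag{13}$$
The first inequality in (12) and the stopping rule also imply
$$Y_j\ge4\cdot2^jH\,\mathbf 1\{\text{epoch }j+1\text{ starts}\}-U_j.\tag{14}$$

*Step 3: epochs $j\ge j^*$.* Both $p_t$ and the event $\{t\in\mathcal E_j\}$ are determined before the lane of round $t$ is drawn. Hence
$$\mathbb EX_j\le\Lambda\,\mathbb E{\sum_{t\in\mathcal E_j}}^{*}\big(\ell_t(a_t)-\tilde\ell_t(b_t)\big).$$
Apply (10) to the intersection of $\mathcal E_j$ with each piece. Lane $\ast$ has probability $1/\Lambda$ and $s\le4^j$, so
$$\mathbb EX_j\le\Lambda s\lambda/\eta_j+\tfrac32\eta_jKn\le2^jH.\tag{15}$$

*Step 4: epochs $j<j^*$.* For a piece $I$, put
$$R_I=R_{k_I}(I\cap[t_0,n],b_I),\qquad\chi_I=\mathbf 1\{I\cap\mathcal E_j\ne\emptyset\}.$$
Let $G=\sum_I\chi_I(R_I)_+$, where sums over $I$ in this step run over pieces. The end of the epoch cuts at most one piece. Since the lanes are uniform,
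$$\mathbb EX_j=\Lambda\,\mathbb E\sum_IR_{k_I}(I\cap\mathcal E_j,b_I)\le\Lambda(\mathbb EG+\mathbb EV).\tag{16}$$

Let $u=j^*-j\in[d]$ and $\phi_I=\chi_I\mathbf 1\{u_I=u,\ R_I>0\}$. Use the second inequality in (12) for pieces with $\phi_I=1$, and the first for all other probes.

The estimate $\hat\ell_t$ remains unbiased given $\mathcal G$, all the $u_I$ and the earlier rounds. These data determine $\phi_I\mathbf 1\{t\in I\cap\mathcal E_j\}$. Therefore
$$\mathbb E(Y_j+U_j)\ge\mathbb E\sum_I\phi_I\Big(\frac{R_{k_I}(I\cap\mathcal E_j,b_I)}2-\frac\lambda{\eta_{j^*}}\Big)\ge\mathbb E\sum_I\phi_I\Big(\frac{R_I}2-\frac\lambda{\eta_{j^*}}\Big)-\frac{\mathbb EV}2.$$
The last step again uses that at most one piece is cut.

The variable $u_I$ is not used before $I$ begins, so it is independent of $(\mathcal G,\chi_I)$. The right side is thus at least
$$2^{-u-1}\Big(\frac{\mathbb EG}2-\frac{s\lambda}{\eta_{j^*}}\Big)-\frac{\mathbb EV}2.$$
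By (11), (13) and the upper bound on $Y_j$, we have $\mathbb E(Y_j+U_j+V/2)\le5\cdot2^jH$. Hence $\mathbb EG\le(20+2/\lambda)2^{j^*}H$, and (16) gives
$$\mathbb EX_j\le21\Lambda2^{j^*}H.\tag{17}$$

*Step 5: summation.* Remove the conditioning, and let $P_j$ be the probability that epoch $j$ starts. For $j\ge j^*$, (13)–(15) give
$$\mathbb E(X_j-Y_j)\le2^{j+1}HP_j-2^{j+2}HP_{j+1}.$$
These terms telescope to at most $2^{j^*+1}H$. By (13), (14) and (17), each of the at most $d$ earlier epochs contributes at most $(21\Lambda+1)2^{j^*}H$. The total is $O(\lambda^4\sqrt{Kns})$, and $s\le2d(S+1)$. ∎

*Proof of Theorem 3.* Fix the states, signals and policies, and suppose that signal $m$ occurs $T_m\ge1$ times. Its learner faces fixed losses and a comparator with at most $S_m$ changes. Pad its last stage with zero losses and apply Lemma 9 to every stage. The stage lengths grow geometrically and are at most $2T_m$. The learner's regret is therefore
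$$O\big(\log^{9/2}(KT)\sqrt{KT_m(S_m+1)}\big).$$
Sum over $m$, and use Cauchy–Schwarz with $\sum_mT_m=T$. ∎

### C. Auxiliary Statements

Both statements are standard.

**Lemma 10.** *Let the $E_i$ be independent standard exponential variables. For a positive vector $a$, put $\iota(a)=\arg\min_iE_i/a_i$. Then $\mathbb P(\iota(a)=i)=a_i/|a|$. For positive vectors $a$ and $b$,*
$$\mathbb P(\iota(a)\ne\iota(b))\le\|a-b\|_1/|b|.$$

*Proof.* Conditioning on $E_i$ gives
$$\mathbb P(\iota(a)=\iota(b)=i)=\frac1{\sum_j\max\{a_j/a_i,\ b_j/b_i\}}\ge\frac{\min\{a_i,b_i\}}{\sum_j\max\{a_j,b_j\}}.$$
The equality with $a=b$ is the first claim. Summing over $i$ gives the second. ∎

**Lemma 11.** *Let $\omega$ be a positive probability vector, $x\ge0$ and $\beta>0$. Let $\omega'(b)$ be proportional to $\omega(b)e^{-\beta x(b)}$ and sum to one. Then, for every $b$,*
$$\langle\omega,x\rangle-x(b)\le\frac1\beta\ln\frac{\omega'(b)}{\omega(b)}+\frac\beta2\langle\omega,x^2\rangle.$$

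*Proof.* We have $\ln(\omega'(b)/\omega(b))=-\beta x(b)-\ln\langle\omega,e^{-\beta x}\rangle$. Apply $\ln y\le y-1$, and then $e^{-y}\le1-y+y^2/2$ for $y\ge0$. ∎

## References

[1] E. Tampubolon, H. Ceribasic and H. Boche, "On information asymmetry in competitive multi-agent reinforcement learning: Convergence and optimality," arXiv:2010.10901, 2020.

[2] N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell and N. Haghtalab, "Provably optimal learning algorithms for assistance games," arXiv:2607.08012, 2026.

[3] D. Hadfield-Menell, A. Dragan, P. Abbeel and S. Russell, "Cooperative inverse reinforcement learning," NeurIPS, 2016.

[4] H. Kao, C.-Y. Wei and V. Subramanian, "Decentralized cooperative reinforcement learning with hierarchical information structure," ALT, 2022.

[5] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

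[6] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

[7] S. Geulen, B. Vöcking and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," COLT, 2010.

[8] J. Altschuler and K. Talwar, "Online learning over a finite action set with limited switching," COLT, 2018.

[9] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[10] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.

[11] T. Si Salem, G. Özcan, I. Nikolaou, E. Terzi and S. Ioannidis, "Online submodular maximization via online convex optimization," AAAI, 2024.

[12] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[13] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," NeurIPS, 2015.

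[14] T. V. Marinov and J. Zimmert, "The Pareto frontier of model selection for general contextual bandits," NeurIPS, 2021.

[15] M. Zhang, "Toward optimal switching regret for multi-armed bandits with oblivious adversary," preprint, 2026. Cited from memory; no proof above depends on it.
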